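\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Anytime Last-Iterate Rates of Adaptive Stepsizes\\
for Convex Non-Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the projected subgradient method for a $G$-Lipschitz convex function on a set of diameter $D$, and write its cumulative squared subgradient norm as $G^2N^{2\delta}$. The averaged iterate of AdaGrad has error $O(GDN^{\delta-1})$ at every time $N$. We ask how much of this guarantee a stepsize rule can keep at the \emph{last} iterate when the horizon is unknown. For every $\delta\in(0,1/2]$, the optimal rate is $\Theta(GDN^{\delta/2-3/4})$, the geometric mean of AdaGrad's rate and the worst-case rate. The lower bound covers randomized rules that see all past values and subgradients. One rule attains the rate for all $\delta$ at once: its step length is proportional to the gap between a non-increasing ceiling and the current function value. In particular, every iterate of this rule has error $O(GD/\sqrt N)$, whereas the best anytime rate of a predetermined schedule is $\Theta(GD\sqrt{\log N/N})$. Function values can be dispensed with, but subgradient norms alone attain the optimal rate if and only if $\delta<1/2$. The same idea removes the logarithm from the anytime rate for strongly convex functions.
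\end{abstract}

\section{Introduction}

A main reason to use an adaptive stepsize is that it benefits from small subgradients. For a convex function on a set of diameter $D$, the averaged iterate of scalar AdaGrad \citep{mcmahan2010,duchi2011} has error $O(D(\sum_{k\le N}\|g^k\|^2)^{1/2}/N)$ at every time $N$. \citet{preob2026} recently showed that its last iterate behaves much worse: with the base stepsize tuned to the horizon, the worst-case rate is $N^{-1/4}$. Their proof tracks the exponent $\delta\in[0,1/2]$ for which the cumulative squared subgradient norm equals $G^2N^{2\delta}$. In this notation the averaged iterate converges at the rate $N^{\delta-1}$, while their last-iterate bound is never better than $N^{-1/2}$, whatever the value of $\delta$.

We treat $\delta$ as a measure of how easy a run is, and ask whether this loss is specific to AdaGrad:
\begin{center}
\emph{As a function of $\delta$, what is the best last-iterate rate\\ of a stepsize rule that does not know the horizon?}
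\end{center}
To our knowledge, the answer was not known for any $\delta>0$. At the endpoint $\delta=1/2$, which places no restriction on the run, the best available dimension-free rate is $\sqrt{\log N/N}$. This rate is optimal among predetermined schedules \citep{kornowski2026}.

\paragraph{Contributions.} We answer the question up to an absolute constant (see Table~\ref{tab:rates}).
\begin{itemize}
\item We give a horizon-free stepsize rule whose last iterate has error at most $8GDN^{\delta/2-3/4}$ at every time $N$, where $\delta$ is the exponent realized by the run (Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}). In particular, the error is always at most $8GD/\sqrt N$. Thus adaptivity removes the logarithmic cost of an unknown horizon.
\item For every $\delta\in(0,1/2]$, no horizon-free rule has a better rate, even if it is randomized, uses function values, and is designed for that $\delta$ (Theorem~\ref{thm:lower}). Every rule therefore loses a factor $N^{1/4-\delta/2}$ against the averaged iterate of AdaGrad.
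\item We determine what a rule has to observe. The subgradient vectors suffice (Theorem~\ref{thm:valuefree}). Their norms suffice exactly when $\delta<1/2$ (Theorem~\ref{thm:norms}).
\item Under quadratic growth, and hence for strongly convex functions, our rule has anytime error $O(G^2/(\mu N))$ (Theorem~\ref{thm:growth}). Predetermined schedules lose a factor $\log N$ here \citep{defeo2026}.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Dimension-free rates, in units of $GD$. The last four rows concern the last iterate.}
\label{tab:rates}
\begin{tabular}{lccl}
\toprule
 & $0<\delta<1/2$ & $\delta=1/2$ & Reference\\
\midrule
AdaGrad, averaged iterate & $O(N^{\delta-1})$ & $O(N^{-1/2})$ & \citet{duchi2011}\\
Known horizon & $O(N^{\delta-1})$ & $O(N^{-1/2})$ & Proposition~\ref{prop:known}\\
Anytime, predetermined & & $\Theta(\sqrt{\log N/N})$ & \citet{kornowski2026}\\
Anytime, norm-based rules & $\Theta(N^{\delta/2-3/4})$ & $\Theta(\sqrt{\log N/N})$ & Theorems~\ref{thm:lower} and~\ref{thm:norms}\\
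Anytime, all rules & $\Theta(N^{\delta/2-3/4})$ & $\Theta(N^{-1/2})$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Structure of the paper.} We fix the model in Section~\ref{sec:prelim} and review earlier results in Section~\ref{sec:related}. The theorems are stated in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:upper} analyzes the new rule, Appendix~\ref{app:lower} proves the lower bound, and Appendix~\ref{app:norms} treats rules that see only norms.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} Norms, inner products and the projection $P_X$ are Euclidean. Superscripts on vectors count iterations, and subscripts denote coordinates. Logarithms are natural unless a base is shown.

\paragraph{Problem setup.} We minimize $f$ over $X\subset\R^d$ under the following assumptions.

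\begin{assumption}[Convexity and bounded domain]\label{as:convex}
The function $f:\R^d\to\R$ is convex. The set $X$ is non-empty, closed and convex, and has diameter at most $D$.
\end{assumption}

\begin{assumption}[Bounded subgradients]\label{as:lip}
If $x\in X$ and $g\in\partial f(x)$, then $\|g\|\le G$.
\end{assumption}

We write $x^*$ for a minimizer and $f^*=f(x^*)$. If one only knows that $\|x^1-x^*\|\le R$, as in \citet{preob2026}, our upper bounds apply with $D=2R$ once $X$ is replaced by its intersection with the ball of radius $R$ around $x^1$.

\paragraph{Considered methods.} Every method in this paper is the iteration
\begin{equation}\label{eq:method}
x^{k+1}=P_X(x^k-h_kg^k),\qquad g^k\in\partial f(x^k),\qquad k=1,2,\ldots,
\end{equation}
and its output after $N$ steps is $x^{N+1}$. A \emph{stepsize rule} chooses $h_k\ge0$ as a measurable function of $G$, $D$, $X$, the history $(x^i,f(x^i),g^i)_{i\le k}$, and an independent random seed. An \emph{anytime} (or horizon-free) guarantee is one that a single rule satisfies for all $N$.

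An \emph{instance} consists of $d$, $X$ and $f$ as above, a point $x^1\in X$, and an oracle that selects the subgradients. As in \citet{preob2026}, the selection may depend on $k$. For $N\ge2$, their exponent $\delta_N\in[0,1/2]$ is defined by
\begin{equation}\label{eq:delta}
G^2+\sum_{k=1}^{N-1}\|g^k\|^2=G^2N^{2\delta_N}.
\end{equation}
Assumption~\ref{as:lip} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sums}
\sum_{k=1}^N\|g^k\|^2\le G^2N^{2\delta_N},\qquad \sum_{k=1}^N\|g^k\|\le GN^{1/2+\delta_N}.
\end{equation}
The performance of a given rule at exponent $\delta$ is
\[
\cE_N(\delta):=\sup\ \E\big[f(x^{N+1})-f^*\big],
\]
where the supremum is over the instances on which $\delta_N\le\delta$ almost surely. Thus $\cE_N(1/2)$ is the usual worst-case error.

If the guarantee is needed at only one time, the last iterate loses nothing against AdaGrad's average. This follows from the known analysis of linear decay \citep{zamani2025,defazio2023}, and we record it as a benchmark.

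\begin{proposition}\label{prop:known}
Fix $N\ge2$ and $\delta\in[0,1/2]$, and let $\eta=D/(GN^{1+\delta})$. The stepsizes $h_k=\eta(N+1-k)$, $k\le N$, satisfy $\cE_N(\delta)\le2GDN^{\delta-1}$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:zg} with $m=1$. In its notation, $H_k=\eta(1+(N-k)(N-k+1))\ge\frac34\eta(N+1-k)^2$ and $H_0\ge\eta N^2$. By \eqref{eq:sums}, the error is at most $\frac{D^2}{2\eta N^2}+\frac23\eta G^2N^{2\delta}+\frac12\eta G^2\le2GDN^{\delta-1}$.
\end{proof}

If $g^k=0$, then $x^k$ is a minimizer. The rules we construct below stop moving at such a step, and their error bounds hold trivially from then on (with $1/0=\infty$). In defining and analyzing them, we therefore assume that all $g^k\ne0$.

\section{Related Works}\label{sec:related}

\paragraph{Guarantees that depend on the observed subgradients.} AdaGrad's bound comes from its regret analysis \citep{mcmahan2010,duchi2011}. For normalized steps, \citet{levy2017} bounded the error of weighted averages in terms of sums of inverse gradient norms, and a sum of this kind appears in our bound too. \citet{nesterov2015} and \citet{cutkosky2019} obtain guarantees at every query point by querying at running averages. Combined with AdaGrad, the conversion of \citet{cutkosky2019} has the anytime rate $N^{\delta-1}$. These methods are not of the form \eqref{eq:method}, and Theorem~\ref{thm:lower} shows that no choice of stepsizes can match this rate when $\delta<1/2$.

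\paragraph{The last iterate with predetermined stepsizes.} The schedule $h_k\propto1/\sqrt k$ has rate $\Theta(\log N/\sqrt N)$ \citep{shamir2013,harvey2019}. Schedules that depend on the horizon achieve $1/\sqrt N$ \citep{jain2021,zamani2025,defazio2023}. \citet{jain2021} conjectured that horizon-free schedules cannot do so. \citet{kornowski2026} proved this and identified the optimal anytime rate as $\sqrt{\log N/N}$. For strongly convex functions the corresponding rate is $\log N/N$ \citep{defeo2026}. Both lower bounds hold with exact subgradients. In both, the hard function is built from the stepsize sequence, so they do not cover rules that react to the function. The role of the dimension is studied by \citet{beretta2026}.

\paragraph{The last iterate with adaptive stepsizes.} The Polyak stepsize has last-iterate rate $N^{-1/4}$, and a horizon-dependent modification restores $N^{-1/2}$ \citep{zamani2024}. For AdaGrad-Norm with base stepsize $R/N^\gamma$, \citet{preob2026} proved a bound of order $GR(N^{\gamma+\delta-1}+N^{-\gamma-\delta}(1+\log N^{2\delta}))$. \citet{ou2026} ruled out a uniform last-iterate rate for AdaGrad under sub-Gaussian noise. Normalized steps are analyzed by \citet{zamani2025} and \citet{takezawa2026}.

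The closest precedent for Theorem~\ref{thm:lower} is due to \citet{peng2026}. They show that an unknown horizon has a polynomial cost for all adaptive rules that move along the current stochastic gradient, and that querying at running averages avoids it. Their result concerns time-uniform high-probability bounds on smooth problems, and the cost comes from heavy-tailed noise. In our setting the oracle is exact.

\section{Main Results}\label{sec:main}

\paragraph{Key technical novelty.} We keep a non-increasing \emph{ceiling} $B_k$ above the function values and take steps too short to reach it. Let
\begin{equation}\label{eq:W}
W_k:=\sum_{i=1}^k\frac{G}{\|g^i\|},\qquad T_k:=\frac{GD}{\sqrt{W_k}}.
\end{equation}
The \emph{ceiling rule} is
\begin{equation}\label{eq:ceiling}
B_k:=\min_{j\le k}\big\{f(x^j)+T_j\big\},\qquad h_k:=\frac{B_k-f(x^k)}{4G\|g^k\|}.
\end{equation}
It stores two scalars, and it uses none of $N$, $\delta$ and $f^*$.

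The formula resembles the stepsize of \citet{polyak1969} and its variable-level versions \citep{goffin1999}, with the sign reversed. Those rules take longer steps at worse points, whereas \eqref{eq:ceiling} takes shorter ones. The iterates stay below the ceiling by construction, so the only danger is that they stall just beneath it. Our key lemma shows that convexity prevents this: on weighted average, the slack $B_k-f(x^k)$ is at least $12/25$ of its largest possible value $T_k$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:convex} and~\ref{as:lip}, the stepsizes \eqref{eq:ceiling} are positive, and for every $N\ge1$,
\[
f(x^{N+1})-f^*\le\frac{8GD}{\sqrt{W_N}}=8GD\Big(\sum_{k=1}^N\frac{G}{\|g^k\|}\Big)^{-1/2}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

By the Cauchy--Schwarz inequality and \eqref{eq:sums},
\begin{equation}\label{eq:Wdelta}
W_N\ge\frac{GN^2}{\sum_{k\le N}\|g^k\|}\ge N^{3/2-\delta_N}\ge N.
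\end{equation}

\begin{corollary}\label{cor:upper}
In the setting of Theorem~\ref{thm:upper}, for every $N\ge2$,
\[
f(x^{N+1})-f^*\le8GD\,N^{\delta_N/2-3/4}\le\frac{8GD}{\sqrt N}.
\]
\end{corollary}

The second bound is the oracle complexity of the problem class, up to a constant \citep{nemirovski1983}. The first is only the geometric mean of $N^{-1/2}$ and the rate $N^{\delta-1}$ of Proposition~\ref{prop:known}. Without the horizon, nothing better is possible.

\begin{theorem}\label{thm:lower}
For every $\delta\in(0,1/2]$ and every stepsize rule,
\[
\limsup_{N\to\infty}\frac{\cE_N(\delta)}{GD\,N^{\delta/2-3/4}}\ge\frac1{15}.
\]
This holds already for piecewise-linear functions on Euclidean balls.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Together, the two theorems answer our question: for every $\delta\in(0,1/2]$,
\[
\frac1{15}\ \le\ \inf_{\text{rules}}\ \limsup_{N\to\infty}\frac{\cE_N(\delta)}{GD\,N^{\delta/2-3/4}}\ \le\ 8 .
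\]
For $\delta<1/2$ the upper limit cannot be replaced by a lower limit, since linear decay on dyadic blocks gives the rate $N^{\delta-1}$ along $N=2^j$. The value $\delta=0$ is excluded because $\delta_N=0$ forces $g^1=0$.

\paragraph{Rules without function values.} The values in \eqref{eq:ceiling} can be replaced by upper bounds $u_k$ on the error that are computed from subgradients. Keep \eqref{eq:W}, and define recursively
\begin{equation}\label{eq:proxy}
u_k:=\min\Big\{D\|g^k\|,\ \min_{j<k}\big[u_j+\ip{g^k}{x^k-x^j}\big],\ \min_{j<k}\big[5T_j+\ip{g^k}{x^k-\bar x^j}\big]\Big\}.
\end{equation}
Here $\bar x^j$ is the average of $x^1,\ldots,x^j$ with weights proportional to $h_i/T_i$, and an empty minimum is $+\infty$. The averages serve only to compute the scalar $h_k$; the oracle is never called at them.

\begin{theorem}\label{thm:valuefree}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold, and use \eqref{eq:ceiling} with each $f(x^j)$ replaced by $u_j$. Then the stepsizes are positive, and for every $N\ge2$,
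\[
f(x^{N+1})-f^*\le\frac{27GD}{\sqrt{W_N}}\le27GD\,N^{\delta_N/2-3/4}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:valuefree}.
\end{proof}

\paragraph{Rules that see only norms.} Call a rule \emph{norm-based} if, as for AdaGrad-Norm, $h_k$ is a deterministic function of $G$, $D$ and $\|g^1\|,\ldots,\|g^k\|$. One such rule is
\begin{equation}\label{eq:normrule}
h_k:=\frac{Da_k}{\sqrt{A_k}},\qquad a_k:=\frac1{\max\{G\|g^k\|,\ \log(ek)\|g^k\|^2\}},\qquad A_k:=\sum_{i=1}^ka_i .
\end{equation}

\begin{theorem}\label{thm:norms}
\textup{(i)} Under Assumptions~\ref{as:convex} and~\ref{as:lip}, the rule \eqref{eq:normrule} satisfies, for every $N\ge2$,
\[
f(x^{N+1})-f^*\le\frac{4D}{\sqrt{A_N}}\le4GD\Big(N^{\delta_N/2-3/4}+N^{\delta_N-1}\sqrt{\log(eN)}\Big).
\]
\textup{(ii)} No norm-based rule has $\cE_N(1/2)=o(GD\sqrt{\log N/N})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norms}. Part (ii) is a reduction to the theorem of \citet{kornowski2026}.
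\end{proof}

For each fixed $\delta<1/2$, the logarithmic term in (i) is of lower order. Hence \eqref{eq:normrule} is rate-optimal among all rules for $0<\delta<1/2$, and among norm-based rules for $\delta=1/2$.

\paragraph{Quadratic growth.} The key lemma holds for any non-increasing sequence $T_k$. This lets us tune the ceiling to other function classes.

\begin{theorem}\label{thm:growth}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold, and let $X^*$ be the set of minimizers. Suppose that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $X$ for some $\mu>0$. Then the rule \eqref{eq:ceiling} with $T_k:=144G^2/(\mu W_k)$ satisfies, for every $N\ge1$,
\[
f(x^{N+1})-f^*\le9T_N\le\frac{1296\,G^2}{\mu N}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Measured by the exponent $\delta$ of \citet{preob2026}, the optimal anytime last-iterate rate of the projected subgradient method is $GDN^{\delta/2-3/4}$. In the worst case, an unknown horizon costs an adaptive rule only a constant factor. On runs with small subgradients it costs a power of $N$, however the stepsizes are chosen.

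Several questions remain. Our upper bounds use exact oracles and a bounded feasible set, and we do not know whether the logarithm can be avoided on $\R^d$ without projecting onto a ball. The rule of Theorem~\ref{thm:valuefree} stores the whole history and needs $O(kd)$ operations at step $k$, so a version with $O(d)$ memory would be useful. Finally, we have not optimized the constants, and our lower bound uses a dimension that grows with the number of steps.

\appendix

\section{Proofs of Theorems~\ref{thm:upper}, \ref{thm:valuefree} and~\ref{thm:growth}}\label{app:upper}

\subsection{Proof Sketch}

The last iterate lies below the ceiling, and the ceiling lies below $f(x^k)+T_k$ for every earlier $k$. It is therefore enough to bound an average of past values. The usual regret argument does this, provided that the steps are not too short.

To show that they are not, we fix a level $t$ and consider an excursion during which the slack stays below $t$. Every point of the excursion is worse than the iterate just before it, so the subgradients pull the method back towards that iterate. This limits how much the excursion can move while its slack is well below $t$. Using an earlier iterate as the comparator is an idea of \citet{shamir2013}. The new step is to integrate the resulting inequalities over all levels against $t^{-3}\,dt$. This measure gives every iteration a weight of the same order, however small its slack.

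\subsection{Key Lemma}

We treat the three rules together. Let $T_1\ge T_2\ge\cdots>0$, and let $u_1,u_2,\ldots$ be real numbers such that
\begin{equation}\label{eq:u}
u_k-u_j\le\ip{g^k}{x^k-x^j}\qquad\text{for all }j<k.
\end{equation}
Condition \eqref{eq:u} holds for $u_k=f(x^k)$ by convexity, and for \eqref{eq:proxy} by definition. Put
\[
w_k:=\frac G{\|g^k\|}\ge1,\qquad B_k:=\min_{j\le k}\{u_j+T_j\},\qquad s_k:=B_k-u_k,\qquad h_k:=\frac{s_k}{4G\|g^k\|}=\frac{w_ks_k}{4G^2}.
\]
Then $W_k=\sum_{i\le k}w_i$, $s_1=T_1$, and $s_k\le T_k$. If $s_k>0$, non-expansiveness of $P_X$ and \eqref{eq:u} give
\begin{equation}\label{eq:step}
\|x^{k+1}-x^k\|\le\frac{s_k}{4G},\qquad s_{k+1}=\min\{T_{k+1},\,B_k-u_{k+1}\}\ge\min\Big\{T_{k+1},\,\frac34s_k\Big\}.
\end{equation}
By induction, all $s_k$ and $h_k$ are positive. In particular, the averages in \eqref{eq:proxy} are well defined. For $z\in X$, expanding $\|x^{k+1}-z\|^2\le\|x^k-h_kg^k-z\|^2$ yields
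\begin{equation}\label{eq:basic}
w_ks_k\ip{g^k}{x^k-z}\le2G^2\big(\|x^k-z\|^2-\|x^{k+1}-z\|^2\big)+\frac{s_k^2}8 .
\end{equation}
Finally, set
\[
p_k:=\frac{w_ks_k}{T_k}\in(0,w_k],\qquad P_k:=\sum_{i=1}^kp_i .
\]

\begin{lemma}\label{lem:key}
For every $N\ge1$, we have $P_N\ge\frac{47}{97}W_N\ge\frac{12}{25}W_N$.
\end{lemma}
\begin{proof}
For $t>0$, let $I_t:=\{k\le N:\ s_k<t\le T_k\}$. Note that $1\notin I_t$.

\paragraph{Step 1: one excursion.} Let $\{j+1,\ldots,l\}$ be a maximal block of consecutive integers in $I_t$. Then $j\ge1$, $j\notin I_t$ and $T_j\ge T_{j+1}\ge t$, so $s_j\ge t$. For $k$ in the block we have $s_k<T_k$, which forces $B_k=B_{k-1}$. Hence $B_k=B_j$ throughout the block, and by \eqref{eq:u},
\[
\ip{g^k}{x^k-x^j}\ge u_k-u_j=s_j-s_k\ge t-s_k .
\]
Since $s_{j+1}<T_{j+1}$, \eqref{eq:step} gives $s_{j+1}\ge\frac34s_j$, and so $\|x^{j+1}-x^j\|\le s_{j+1}/(3G)$. Summing \eqref{eq:basic} over the block with $z=x^j$, and using $w_k\ge1$, we obtain
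\[
\sum_{k=j+1}^lw_ks_k(t-s_k)\le\frac29s_{j+1}^2+\frac18\sum_{k=j+1}^ls_k^2\le\frac{25}{72}\sum_{k=j+1}^lw_ks_k^2 .
\]
Adding over the blocks shows that, for every $t>0$,
\begin{equation}\label{eq:level}
\sum_{k\in I_t}w_ks_k\Big(t-\frac{97}{72}s_k\Big)\le0 .
\end{equation}

\paragraph{Step 2: integration over the levels.} An index $k\le N$ belongs to $I_t$ exactly when $t\in(s_k,T_k]$. With $q_k:=s_k/T_k$ and $\varphi(q):=(1-q)(47-97q)$,
\[
\int_{s_k}^{T_k}s_k\Big(t-\frac{97}{72}s_k\Big)\frac{dt}{t^3}=(1-q_k)-\frac{97}{144}(1-q_k^2)=\frac{\varphi(q_k)}{144}.
\]
Integrating \eqref{eq:level} against $t^{-3}\,dt$ therefore gives $\sum_{k\le N}w_k\varphi(q_k)\le0$. The function $\varphi$ is convex and $\sum_{k\le N}w_kq_k=P_N$, so Jensen's inequality gives $\varphi(P_N/W_N)\le0$. As $\varphi(q)>0$ for $q<47/97$, the claim follows.
\end{proof}

\subsection{Technical Results}

\begin{lemma}\label{lem:regret}
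Let $T_k=GD/\sqrt{W_k}$. For $1\le m\le N$ and $z\in X$,
\begin{equation}\label{eq:regret}
\sum_{k=m}^Np_k\ip{g^k}{x^k-z}\le2W_NT_N+\frac18\sum_{k=m}^Np_kT_k .
\end{equation}
Moreover,
\begin{equation}\label{eq:averages}
\frac1{P_N}\sum_{k=1}^Np_kT_k\le3T_N,\qquad \frac1{P_N}\sum_{k=1}^Np_k\big(f(x^k)-f^*\big)\le5T_N .
\end{equation}
\end{lemma}
\begin{proof}
Divide \eqref{eq:basic} by $T_k$ and sum from $m$ to $N$. The sequence $1/T_k$ is non-decreasing and all distances are at most $D$. By summation by parts, the distance terms add up to at most $2G^2D^2/T_N=2W_NT_N$. Also $s_k^2/T_k\le s_k\le p_kT_k$. This proves \eqref{eq:regret}.

Since $P_k\le W_k$, Lemma~\ref{lem:key} gives
\[
\sum_{k=1}^Np_kT_k\le GD\sum_{k=1}^N\frac{p_k}{\sqrt{P_k}}\le2GD\sqrt{P_N}=2T_NP_N\sqrt{\frac{W_N}{P_N}}\le3T_NP_N .
\]
For the last claim, use convexity and \eqref{eq:regret} with $m=1$ and $z=x^*$. The average is at most $2T_NW_N/P_N+\frac38T_N\le(\frac{25}6+\frac38)T_N\le5T_N$.
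\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Here $u_k=f(x^k)$. By \eqref{eq:step} and Assumption~\ref{as:lip},
\begin{equation}\label{eq:below}
f(x^{N+1})\le f(x^N)+\frac{s_N}4\le B_N .
\end{equation}
For every $k\le N$ we have $B_N\le f(x^k)+T_k$. Averaging these inequalities with the weights $p_k/P_N$ and applying \eqref{eq:averages} gives $B_N-f^*\le5T_N+3T_N=8T_N$. \qed

\subsection{Proof of Theorem~\ref{thm:valuefree}}\label{app:valuefree}

Now $u_k$ is given by \eqref{eq:proxy}, and $\bar x^j=P_j^{-1}\sum_{i\le j}p_ix^i\in X$. By \eqref{eq:averages} and convexity, $f(\bar x^j)-f^*\le5T_j$ for all $j$.

We claim that $f(x^k)-f^*\le u_k$. For every $z\in X$,
\[
f(x^k)-f^*\le f(z)-f^*+\ip{g^k}{x^k-z}.
\]
Take $z=x^*$, $z=x^j$ and $z=\bar x^j$ in turn. By induction on $k$, each term in the minimum \eqref{eq:proxy} is at least $f(x^k)-f^*$, which proves the claim. Consequently $f(x^{N+1})-f^*\le u_N+s_N/4\le B_N$, and it remains to show that $B_N\le27T_N$.

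Let $m$ be the first index with $W_m\ge W_N/9$. Then $T_k\le3T_N$ for $k\ge m$.

\paragraph{Case 1: $w_m\ge W_N/9$.} Then $u_m\le D\|g^m\|=GD/w_m\le GD/\sqrt{w_m}\le3T_N$. Hence $B_N\le u_m+T_m\le6T_N$.

\paragraph{Case 2: $w_m<W_N/9$.} Then $W_m<2W_N/9$, so $m<N$. By Lemma~\ref{lem:key},
\[
\sum_{k=m+1}^Np_k\ge P_N-W_m\ge\Big(\frac{12}{25}-\frac29\Big)W_N\ge\frac{W_N}4 .
\]
For $m<k\le N$, definition \eqref{eq:proxy} gives
\[
B_N\le u_k+T_k\le5T_m+T_k+\ip{g^k}{x^k-\bar x^m}\le18T_N+\ip{g^k}{x^k-\bar x^m}.
\]
Average over these $k$ with weights proportional to $p_k$, and apply \eqref{eq:regret} on $\{m+1,\ldots,N\}$ with $z=\bar x^m$. This gives $B_N\le(18+8+\frac38)T_N\le27T_N$.

The second inequality of the theorem follows from \eqref{eq:Wdelta}. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

Again $u_k=f(x^k)$, so \eqref{eq:below} holds. It suffices to show that $\Delta_k:=B_k-f^*\le9T_k$ for all $k$. Fix $n$, let $M:=\max_{k\le n}\Delta_k/T_k$, and let $N\le n$ attain this maximum.

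Let $m$ be the first index with $W_m\ge W_N/4$, so that $T_m\le4T_N$. By Lemma~\ref{lem:key},
\[
Q:=\sum_{k=m}^Nw_ks_k\ge T_N\sum_{k=m}^Np_k\ge\Big(\frac{12}{25}-\frac14\Big)T_NW_N\ge\frac{32G^2}\mu .
\]
Let $z$ be the minimizer closest to $x^m$. Quadratic growth gives $\|x^m-z\|^2\le2\Delta_m/\mu\le8MT_N/\mu$. For $m\le k\le N$ we have $s_k\le4T_N$ and
\[
\ip{g^k}{x^k-z}\ge f(x^k)-f^*=\Delta_k-s_k\ge\Delta_N-4T_N .
\]
Sum \eqref{eq:basic} from $m$ to $N$, use $s_k^2\le4T_Nw_ks_k$, and divide by $Q$:
\[
MT_N=\Delta_N\le4T_N+\frac{16G^2MT_N}{\mu Q}+\frac{T_N}2\le\Big(\frac M2+\frac92\Big)T_N .
\]
Hence $M\le9$. The last inequality of the theorem follows from $W_N\ge N$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The proof sets two requirements against each other: each step must be short, and the steps together must be long. The same conflict is used by \citet{preob2026}, \citet{kornowski2026} and \citet{peng2026}. To enforce it against a rule that sees everything, we modify the maximum-of-coordinates function of \citet{nemirovski1983}. In our function, every step that makes progress along a fixed direction also enters an unexplored coordinate, where a slope of size $G$ may be hidden.

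Fix the rule, and let $\beta:=3/4-\delta/2\in[1/2,3/4)$.

\paragraph{The instances.} For an integer $n\ge2$, set
\[
m:=\lfloor n^{2-2\beta}\rfloor\in[1,n],\qquad \alpha:=\frac1{\sqrt m},\qquad \sigma:=G\sqrt{\frac{n^{2\delta}-1}{n-1}}\le G,\qquad \tau:=\frac\sigma{\sqrt{1+\alpha^2}},\qquad r:=\frac D{\sqrt8}.
\]
We work in $\R^{n+2}$ with the basis $e_0,\ldots,e_{n+1}$. Let $X$ be the ball of radius $D/2$ around $x^1:=0$. Define
\[
\ell_i(x):=\begin{cases}\tau(\alpha r+x_i),&1\le i\le m,\\ \tau(\alpha r+\alpha x_0+x_i),&m<i\le n+1,\end{cases}
\]
and
\[
f_0:=\max\{0,\ell_1,\ldots,\ell_{n+1}\},\qquad f_N(x):=\max\{f_0(x),\,-Gx_N\}\quad\text{for }m<N\le n .
\]
All these functions are convex, non-negative and $G$-Lipschitz, and $f_0$ is $\sigma$-Lipschitz. The point $-re_0-\alpha r\sum_{i=1}^me_i$ has norm $\sqrt2\,r=D/2$, and all the functions vanish there. So each has minimum $0$ on $X$.

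At step $k\le n+1$, the oracle returns the gradient of the first active affine piece in the list
\[
\ell_k,\ \ell_1,\ \ell_2,\ \ldots,\ \ell_{n+1},\ 0,\ -Gx_N,
\]
where the last entry is absent for $f_0$. Its later answers are irrelevant.

\paragraph{The run on $f_0$.} Fix the random seed, and let $x^k$ be the iterates on $f_0$. Since $X$ is a ball around the origin,
\[
x^{k+1}=\rho_k(x^k-h_kg^k)\qquad\text{for some }\rho_k\in(0,1].
\]
All pieces of $f_0$ have gradients with non-negative entries, so all coordinates of the iterates are non-positive. We check by induction on $k\le n+1$ that $x_i^k=0$ for $i\ge k$, and that $x_0^k=0$ if $k\le m+1$.

If $k\le m$, then $\ell_k(x^k)=\tau\alpha r$ is the largest piece, so $g^k=\tau e_k$. If $m<k\le n$, then $\ell_k(x^k)\ge\ell_i(x^k)$ for all $i>m$. As $\ell_k$ comes first in the list, $g^k$ is then $\tau(\alpha e_0+e_k)$, or $\tau e_i$ with $i\le m$, or $0$. This completes the induction.

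In each of the three cases for $m<k\le n$, we have $x_0^{k+1}=\rho_kx_0^k+\alpha x_k^{k+1}$. Hence $|x_0^{n+1}|\le\alpha\sum_{k=m+1}^n|x_k^{k+1}|$, and
\begin{equation}\label{eq:slow}
f_0(x^{n+1})\ge\ell_{n+1}(x^{n+1})\ge\tau\alpha\Big(r-\alpha\sum_{N=m+1}^n|x_N^{N+1}|\Big).
\end{equation}
Moreover, for $2\le N\le n$, concavity of $t\mapsto t^{2\delta}$ gives
\[
G^2+\sum_{k=1}^{N-1}\|g^k\|^2\le G^2\Big(1+\frac{N-1}{n-1}(n^{2\delta}-1)\Big)\le G^2N^{2\delta}.
\]
Thus $\delta_N\le\delta$ for these $N$. In particular, $\cE_n(\delta)\ge\E f_0(x^{n+1})$.

\paragraph{The runs on $f_N$.} Let $m<N\le n$. For $k\le N$ we have $x_N^k=0$, so the oracles of $f_N$ and $f_0$ return the same value and the same subgradient at $x^k$. With the same seed, the run on $f_N$ therefore has the same iterates $x^1,\ldots,x^{N+1}$, and it satisfies $\delta_N\le\delta$. It follows that
\[
\cE_N(\delta)\ge\E f_N(x^{N+1})\ge G\,\E|x_N^{N+1}| .
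\]
Taking expectations in \eqref{eq:slow}, we conclude that for every $n\ge2$,
\begin{equation}\label{eq:tradeoff}
\cE_n(\delta)\ge\tau\alpha\Big(r-\frac\alpha G\sum_{N=m+1}^n\cE_N(\delta)\Big).
\end{equation}

\paragraph{Final bound.} Suppose that $\cE_N(\delta)\le KGDN^{-\beta}$ for all large $N$. As $n\to\infty$, we have $m\to\infty$ and $\alpha\sim n^{\beta-1}$. Since $\delta>0$, also $\tau\sim Gn^{\delta-1/2}=Gn^{1-2\beta}$. Furthermore, $\sum_{N\le n}N^{-\beta}\le n^{1-\beta}/(1-\beta)\le4n^{1-\beta}$. Dividing \eqref{eq:tradeoff} by $GDn^{-\beta}$ and letting $n\to\infty$ gives
\[
K\ge\frac1{\sqrt8}-4K,\qquad\text{that is,}\qquad K\ge\frac1{5\sqrt8}>\frac1{15}.
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:norms}}\label{app:norms}

\subsection{Technical Results}

For part (i) we follow the route of \citet{preob2026}: the inequality of \citet{zamani2025} reduces the problem to a scalar sum. The first lemma is this reduction, with their choice of weights.

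\begin{lemma}\label{lem:zg}
Let Assumptions~\ref{as:convex} and~\ref{as:lip} hold, and run \eqref{eq:method} with positive stepsizes. Let $\eta>0$, $1\le m\le N$, and $H_k:=\eta+2\sum_{i=k+1}^Nh_i$. Then
\[
f(x^{N+1})-f^*\le\frac{D^2}{2H_{m-1}}+\sum_{k=m}^N\frac{h_k^2\|g^k\|^2}{2H_k}+\frac{\eta G^2}2 .
\]
\end{lemma}
\begin{proof}
Regarding $x^m$ as the starting point, we may assume that $m=1$. \citet{zamani2025} proved that, for any $h_{N+1}>0$, $g^{N+1}\in\partial f(x^{N+1})$ and $0<v_0\le\cdots\le v_{N+1}$,
\[
\sum_{k=1}^{N+1}\Big(v_{k-1}\sum_{i=k}^{N+1}h_iv_i-v_k\sum_{i=k+1}^{N+1}h_iv_i\Big)\big(f(x^k)-f^*\big)\le\frac{v_0^2}2\|x^1-x^*\|^2+\frac12\sum_{k=1}^{N+1}h_k^2v_k^2\|g^k\|^2 .
\]
Take $h_{N+1}=\eta$, $v_{N+1}=1$, and $v_k=\eta/\sum_{i=k+1}^{N+1}h_iv_i$ for $k\le N$. These weights are non-decreasing, $v_N=1$, and the left-hand side equals $\eta(f(x^{N+1})-f^*)$. For $k<N$ we have $v_k^{-1}=v_{k+1}^{-1}+h_{k+1}v_{k+1}/\eta$, and squaring gives $v_k^{-2}\ge v_{k+1}^{-2}+2h_{k+1}/\eta$. Hence $v_k^2\le\eta/H_k$ for $0\le k\le N$. Dividing by $\eta$ completes the proof.
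\end{proof}

The scalar sum of \citet{preob2026} produces their factor $\log N^{2\delta}$. The term $\log(ek)$ in \eqref{eq:normrule} is chosen so that our sum stays bounded.

\begin{lemma}\label{lem:sum}
For all $y_1,\ldots,y_N\in(0,1]$,
\[
\sum_{k=1}^N\frac{y_k}{1+2\sum_{i=k+1}^Ny_i\log(ei)}\le3 .
\]
\end{lemma}
\begin{proof}
Let $Y_k:=\sum_{i=k+1}^Ny_i$ and $Y:=Y_0$. We may assume that $Y>2$, since otherwise the sum is at most $2$. The indices with $Y_k<1$ form a final segment. If $k_0$ is the first of them, they contribute at most $y_{k_0}+Y_{k_0}\le2$.

The interval $(Y-Y_{i-1},Y-Y_i]$ has length $y_i$ and is contained in $(0,i]$. Therefore
\[
\sum_{i=k+1}^Ny_i\log(ei)\ge\int_{Y-Y_k}^Y\log(et)\,dt=Y\log Y-(Y-Y_k)\log(Y-Y_k)\ge Y_k\log Y .
\]
If $Y_k\ge1$, then $y_k/Y_k\le2\log(1+y_k/Y_k)=2\log(Y_{k-1}/Y_k)$. So the $k$-th term is at most $\log(Y_{k-1}/Y_k)/\log Y$. Over the indices with $Y_k\ge1$, these bounds telescope to at most $1$.
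\end{proof}

\subsection{Proof of Part (i)}

Let $\varepsilon:=D/\sqrt{A_N}$, and let $m$ be the first index with $A_m\ge A_N/2$. Then $\sum_{k=m}^Na_k\ge A_N/2$, and $\varepsilon a_k\le h_k\le\sqrt2\,\varepsilon a_k$ for $m\le k\le N$. Put $y_k:=G^2a_k^2\|g^k\|^2$. The definition of $a_k$ gives $y_k\le1$ and $y_k\log(ek)\le G^2a_k$.

We apply Lemma~\ref{lem:zg} with $\eta=\varepsilon/G^2$. We have $H_{m-1}\ge\varepsilon A_N=D^2/\varepsilon$ and, for $m\le k\le N$,
\[
h_k^2\|g^k\|^2\le\frac{2\varepsilon^2y_k}{G^2},\qquad H_k\ge\frac\varepsilon{G^2}\Big(1+2\sum_{i=k+1}^Ny_i\log(ei)\Big).
\]
By Lemma~\ref{lem:sum}, $f(x^{N+1})-f^*\le\frac\varepsilon2+3\varepsilon+\frac\varepsilon2=4\varepsilon$. Finally, the Cauchy--Schwarz inequality and \eqref{eq:sums} give
\[
\frac1{A_N}\le\frac1{N^2}\sum_{k=1}^N\frac1{a_k}\le G^2\Big(N^{\delta_N-3/2}+N^{2\delta_N-2}\log(eN)\Big).
\]
Taking square roots proves the second inequality. \qed

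\subsection{Proof of Part (ii)}

We use the following result of \citet[Theorem~3 and Remark~4]{kornowski2026}. Fix any sequence of non-negative stepsizes. Consider the worst-case error of \eqref{eq:method} after $N$ steps, over all dimensions, closed convex domains of diameter at most $D$, convex $G$-Lipschitz functions on them, and exact subgradients of norm at most $G$. This error is not $o(GD\sqrt{\log N/N})$.

Given a norm-based rule, let $\eta_k$ be its $k$-th stepsize when all observed norms equal $G$. It suffices to show that every run $(x^k,g^k)$ of the schedule $(\eta_k)$, on a function $f$ and a domain $X$ as above, is reproduced by the rule on some instance. Define
\[
X':=X\times\{0\}\subset\R^{d+1},\qquad F(x,y):=\min_{z\in X}\big\{f(z)+G\|(x-z,y)\|\big\}.
\]
The function $F$ is convex and $G$-Lipschitz on $\R^{d+1}$, and $F(x,0)=f(x)$ for $x\in X$. The vector $\tilde g^k:=(g^k,\sqrt{G^2-\|g^k\|^2})$ has norm $G$. It lies in $\partial F(x^k,0)$, because for all $z\in X$,
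\[
f(z)+G\|(x-z,y)\|\ge f(x^k)+\ip{g^k}{z-x^k}+\ip{\tilde g^k}{(x-z,y)}=f(x^k)+\ip{\tilde g^k}{(x-x^k,y)}.
\]
When it receives these subgradients, the rule chooses $h_k=\eta_k$, and the projection onto $X'$ removes the last coordinate. Its iterates are therefore $(x^k,0)$, and its errors equal those of the schedule. \qed

\end{document}
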